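# ON LIPSCHITZ SOLUTIONS TO REGULAR CONVEX SYSTEMS IN 2-CONVEX AND 2-SMOOTH SPACES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, $A\colon X\to Y$ a bounded linear operator and $Q\subset Y$ a closed convex set. Given a nonempty family $(\varphi_t)_{t\in T}$ of proper convex lower semicontinuous functions on $X$, we consider the system

$$\varphi_t(x)\le p_t,\quad \forall\, t\in T,\qquad Ax-y\in Q \tag{1}$$

with parameters $p=(p_t)\in\ell_\infty(T)$ and $y\in Y$. We write $\mathcal S(p,y)$ for its solution set and fix an $\bar x\in\mathcal S(\mathbf 0,\bar y)$.

For $Q=\{0\}$ this is the system of Ioffe [8], who estimated the Lipschitz modulus of $\mathcal S$ and found it exactly when there are finitely many equalities (see also [4, 9]). The modulus says how far a solution has to move when one value of the parameter is replaced by another. It does not provide a rule that assigns a solution to every value: if we correct a solution step by step along a loop of parameters, we need not return to the solution we started with. This leads to the following problems.

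(**P1**) Lipschitz solutions. *If the Lipschitz modulus of $\mathcal S$ is finite, is there a single-valued Lipschitz mapping $s$ with $s(p,y)\in\mathcal S(p,y)$ and $s(\mathbf 0,\bar y)=\bar x$? How does its modulus compare with that of $\mathcal S$?*

(**P2**) Size of the domain. *How close to infeasible parameters can such a mapping be defined, and with what Lipschitz constant?*

(**P3**) Role of the spaces. *For which $X$ and $Y$ is there an estimate valid for all convex systems?*

Continuous solutions exist in all Banach spaces. This goes back to Bartle and Graves [3] for linear equations. Dontchev [5] obtained continuous calm selections for regular mappings with convex-valued inverses, and de Jeu and Messerschmidt [10] treated surjections defined on cones. Messerschmidt [14] asked how much more than continuity is possible, and constructed selections that are pointwise Lipschitz on a dense set.

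Lipschitz solutions meet two known obstacles. The Steiner point of a convex set in $\mathbb R^n$ has Lipschitz constant of order $\sqrt n$, and in infinite dimensions there is no Lipschitz way to choose a point in every bounded closed convex set (see [17]). Moreover, a linear surjection onto a separable space has a Lipschitz right inverse only if it has a bounded linear one [7]. The closest positive results known to us are extension theorems. Maurey's theorem [13] settles, by duality, the case of mappings whose graph is a linear subspace, provided $X^*$ and $Y$ have type 2. Its nonlinear counterpart is due to Ball [1] and Naor, Peres, Schramm and Sheffield [15]. It extends Lipschitz mappings from 2-smooth to 2-convex spaces, but does not keep their values in prescribed sets that vary with the argument.

Our main result, Theorem 4, is a single-valued form of the Robinson–Ursescu theorem. We assume that *$X$ is 2-convex and $Y$ is 2-smooth*, that is, the smoothness constants $\sigma(X^*)$ and $\sigma(Y)$ defined in (2) below are finite. Let $F\colon X\rightrightarrows Y$ have closed convex graph containing the origin, and suppose that the image $D$ of the ball of radius $R$ contains the ball of radius $\rho$. Then for every $r\in(0,1)$ the mapping $F$ has a right inverse on the whole of $rD$ with Lipschitz constant at most

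$$\sigma(X^*)\,\sigma(Y)\,\frac R\rho\cdot\frac{1+r}{1-r}.$$

For such spaces this answers (P1) and (P2). The modulus of $\mathcal S$ is attained by a single solution up to the factor $\sigma(X^*)\sigma(Y)$. This factor is at most $\sqrt{(q-1)/(p-1)}$ if $X=L_p$, $Y=L_q$ and $1<p\le2\le q<\infty$, and likewise for Schatten classes. The space $\ell_\infty(T)$ is not 2-smooth, but the main observation of [8], that constant perturbations of the inequalities suffice, lets us treat (1) on balls of parameters for any $T$. For the same spaces we also obtain Lipschitz almost optimal solutions of convex programs, and Lipschitz implicit functions under Robinson's constraint qualification.

As to (P3), we show that neither the product $\sigma(X^*)\sigma(Y)$ nor the growth in $r$ can be improved in order. If $X$ and $Y$ are Banach lattices or UMD spaces, a uniform estimate holds for the pair $\ell_2(X),\ell_2(Y)$ if and only if $X$ and $Y$ satisfy our assumption after renorming (Theorem 12). This converse concerns the estimate on $rD$, not the purely local problem (P1).

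The proof runs a random walk on a finite set of parameters. To every excursion of the walk we attach one auxiliary value of the parameter and solve the system for it, with no regard for continuity. The solution at a given point is the average over the excursions that visit this point. The weights are nonnegative, so convexity makes the average a solution. The reduction to finite graphs comes from [1]. The estimates use the forward–backward martingale decomposition of Lyons and Zheng [12], brought into Banach space geometry in [15]. The new ingredient is the representation of the parameters as positive averages over excursions.

## 2. Preliminaries.

1. **Convex multifunctions.** We denote by $B$ the closed unit ball of the space at hand. A *convex multifunction* is a mapping $F\colon X\rightrightarrows Y$ with closed convex graph. A *right inverse* of $F$ on a set is a single-valued mapping $s$ with $y\in F(s(y))$ on this set.

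The modulus $\operatorname{lip}F^{-1}(\bar y|\bar x)$ at a point of the graph is the infimum of the $K$ for which there is an $\varepsilon>0$ such that

$$F^{-1}(y)\cap(\bar x+\varepsilon B)\subset F^{-1}(y')+K\|y-y'\|B,\qquad \forall\, y,y'\in\bar y+\varepsilon B .$$

For a single-valued $s$, we write $\operatorname{lip}s(\bar y)$ for the infimum of its Lipschitz constants on neighbourhoods of $\bar y$. By the Robinson–Ursescu theorem [18, 20], *$\operatorname{lip}F^{-1}(\bar y|\bar x)<\infty$ if and only if $\bar y\in\operatorname{int}F(X)$.* The next fact holds in all Banach spaces, and its proof is Robinson's argument.

**Proposition 1.** *If $s$ is a right inverse of a convex multifunction $F$ near $\bar y$ and $s(\bar y)=\bar x$, then $\operatorname{lip}F^{-1}(\bar y|\bar x)\le\operatorname{lip}s(\bar y)$.*

*Proof.* Let $\bar x=0$, $\bar y=0$ and $\|s(u)\|\le K\|u\|$ on $2\delta B$. Take $\varepsilon\le\delta$, distinct $y,y'\in\varepsilon B$ and $x\in F^{-1}(y)\cap\varepsilon B$. Set $u=y'+\delta(y'-y)/\|y'-y\|$. Then $y'=(1-\tau)y+\tau u$ with $0<\tau<\min\{1,\|y'-y\|/\delta\}$. So $x'=(1-\tau)x+\tau s(u)$ belongs to $F^{-1}(y')$, and

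$$\|x'-x\|\le\big(K+(1+K)\varepsilon/\delta\big)\|y'-y\|.$$

Let $\varepsilon\to0$. □

2. **Smoothness of the norm.** For a Banach space $Z$, let $\sigma(Z)$ be the least $\sigma\in[1,\infty]$ such that

$$\|z+h\|^2+\|z-h\|^2\le2\|z\|^2+2\sigma^2\|h\|^2,\qquad\forall\,z,h\in Z. \tag{2}$$

We call $Z$ *2-smooth* if $\sigma(Z)<\infty$, and *2-convex* if $\sigma(Z^*)<\infty$. These properties mean that the modulus of smoothness, respectively of convexity, has power type 2 (see [2]). Each implies reflexivity. Hilbert spaces have $\sigma=1$, while $L_q$ and the Schatten class $S_q$ have $\sigma\le\sqrt{q-1}$ for $2\le q<\infty$ [2]. It is clear from (2) that $\sigma$ does not change when $Z$ is replaced by $\ell_2(Z)$ or by the $\ell_2$-sum $\mathbb R\oplus_2Z$. We set

$$\sigma_{XY}=\sigma(X^*)\,\sigma(Y).$$

Every square integrable random vector $\zeta$ in $Z$ satisfies $\mathbb E\|\zeta\|^2\le\|\mathbb E\zeta\|^2+\sigma(Z)^2\,\mathbb E\|\zeta-\mathbb E\zeta\|^2$ ([15], Lemma 4.1). Applying this conditionally to a martingale $(M_l)$ with constant $M_0$, we get Pisier's inequality in the form

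$$\mathbb E\|M_N\|^2\le\|M_0\|^2+\sigma(Z)^2\sum_{l<N}\mathbb E\|M_{l+1}-M_l\|^2. \tag{3}$$

3. **Reduction to quadratic inequalities.** The following is a version for selections of the duality argument used in [1].

**Proposition 2.** *Let $X$ be reflexive, $0\in V\subset Y$, and let $K(y)\subset X$, $y\in V$, be nonempty bounded closed convex sets. Suppose that for any distinct $y_0=0,y_1,\dots,y_n\in V$ and any $w_{jk}>0$ there are $x_j\in K(y_j)$ with*

$$\sum_{0\le j<k\le n}w_{jk}\|x_j-x_k\|^2\le L^2\sum_{0\le j<k\le n}w_{jk}\|y_j-y_k\|^2. \tag{4}$$

*Then there is an $L$-Lipschitz mapping $s$ on $V$ with $s(y)\in K(y)$ for all $y$.*

*Proof.* The difference of the two sides of (4) is convex and weakly lower semicontinuous in $(x_j)$, which ranges over a weakly compact convex set. It is linear in $w$, which we let range over the open simplex. By Sion's minimax theorem [19], one choice of $(x_j)$ serves all $w$. For this choice $\|x_j-x_k\|\le L\|y_j-y_k\|$ for all $j,k$.

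The product $\prod_{y\in V}K(y)$ is compact in the product of the weak topologies. The conditions $\|s(y)-s(y')\|\le L\|y-y'\|$ define closed subsets of it, and we have just seen that these have the finite intersection property. □

## 3. Right inverses of convex multifunctions.

We begin with the random walk. Consider a finite set of vertices, divided into an interior $I$ and a boundary $\partial$, with weights $w_{jk}=w_{kj}\ge0$. Assume that $w_{jj}=0$, that $w_{jk}=0$ when both $j,k\in\partial$, and that every $j\in I$ has a $k\in\partial$ with $w_{jk}>0$. For small $\varepsilon>0$ the formulas

$$P_{jk}=\varepsilon w_{jk}\quad(j\ne k),\qquad P_{jj}=1-\varepsilon\sum_kw_{jk}$$

define a symmetric stochastic matrix. For $j\in I$, let $\mathbb E_j$ denote expectation over the paths $\alpha=(\alpha_0,\dots,\alpha_\tau)$ of the corresponding Markov chain, started at $j$ and stopped on reaching $\partial$. The length $\tau$ has a geometrically decreasing tail. This makes all the series below absolutely convergent.

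An *excursion* is a sequence $\omega=(\omega_0,\dots,\omega_\tau)$, $\tau\ge2$, whose two end points lie in $\partial$ and whose other terms lie in $I$. On the countable set of excursions we put the measure

$$\mu(\{\omega\})=\prod_{l<\tau}P_{\omega_l\omega_{l+1}},$$

and we denote by $\|\cdot\|_\mu$ the norm of $L_2(\mu)$, for scalar and vector functions alike. For $j\in I$, let $\lambda_j(\omega)$ be the number of visits of $\omega$ to $j$.

As $P$ is symmetric, $\mu$ is invariant under the reversal $\omega\mapsto\omega^-$. Separating the first step gives

$$\int\Psi\,d\mu=\sum_{i\in\partial,\ j\in I}P_{ij}\,\mathbb E_j\Psi(i,\alpha_0,\dots,\alpha_\tau). \tag{5}$$

In particular, the total mass of $\mu$ is $O(\varepsilon)$.

Next, an excursion with a marked visit to $j$ is the same thing as a pair of stopped paths $\alpha,\beta$ issuing from $j$. We run through $\alpha$ backwards and then through $\beta$, counting their common initial point once, and denote the result by $\alpha^-\beta$. Its measure is the product of the probabilities of $\alpha$ and $\beta$. Therefore

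$$\int\lambda_j\Psi\,d\mu=(\mathbb E_j\otimes\mathbb E_j)\,\Psi(\alpha^-\beta),\qquad\text{and in particular}\qquad\int\lambda_j\,d\mu=1. \tag{6}$$

A *flow* in a Banach space $Z$ is a family $\theta_{jk}=-\theta_{kj}\in Z$ indexed by pairs of vertices. With a flow we associate

$$b_j=\sum_kP_{jk}\theta_{jk}\ \ (j\in I),\qquad b_j=0\ \ (j\in\partial),\qquad v_j=\sum_kP_{jk}\|\theta_{jk}-b_j\|^2 .$$

For any path or excursion $\alpha$ we set

$$M(\alpha)=\sum_{l<\tau}\big(\theta_{\alpha_l\alpha_{l+1}}-b_{\alpha_l}\big).$$

Finally, $|\theta|^2=\frac12\sum_{j,k}w_{jk}\|\theta_{jk}\|^2$. If the weights and the flow are fixed and $\varepsilon\to0$, then

$$b_j=O(\varepsilon),\qquad v_j=\varepsilon\sum_kw_{jk}\|\theta_{jk}\|^2+O(\varepsilon^2). \tag{7}$$

**Proposition 3.** *Let $\theta$ be a flow in a 2-smooth space $Z$. Then*

*(a) $\mathbb E_jM=0$ and $\mathbb E_j\|M\|^2\le\sigma(Z)^2\,\mathbb E_j\sum_{l<\tau}v_{\alpha_l}$ for every $j\in I$;*

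*(b) $\big\|\sum_{j\in I}\lambda_jb_j\big\|_\mu\le\|M\|_\mu\le\sigma(Z)\sqrt{2\varepsilon}\,|\theta|+O(\varepsilon)$.*

*Proof.* Under $\mathbb E_j$ the partial sums of $M$, stopped at $\tau$, form a martingale with bounded increments. For $l<\tau$ the conditional second moment of the increment is $v_{\alpha_l}$. By (3) and dominated convergence, $\mathbb E_jM=0$ and

$$\mathbb E_j\|z+M\|^2\le\|z\|^2+\sigma(Z)^2\,\mathbb E_j\sum_{l<\tau}v_{\alpha_l},\qquad\forall\,z\in Z.$$

With $z=0$ this is (a). Now take $z=\theta_{ij}$, multiply by $P_{ij}$ and sum over $i\in\partial$, $j\in I$. By (5), (6) and (7),

$$\|M\|_\mu^2\le\sum_{i\in\partial}v_i+\sigma(Z)^2\int\sum_{j\in I}\lambda_jv_j\,d\mu\le\sigma(Z)^2\sum_{j\in I\cup\partial}v_j=2\varepsilon\sigma(Z)^2|\theta|^2+O(\varepsilon^2).$$

This gives the second inequality in (b). Since $\theta$ is antisymmetric,

$$M(\omega)+M(\omega^-)=-2\sum_{j\in I}\lambda_j(\omega)b_j ,$$

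and the first inequality follows from the invariance of $\mu$ under reversal. □

We can now prove the main result.

**Theorem 4.** *Let $X$ be 2-convex and $Y$ 2-smooth. Let $F\colon X\rightrightarrows Y$ be a convex multifunction with $0\in F(0)$, and assume that $D=F(RB)$ contains $\rho B$ for some $R,\rho>0$. Then for every $r\in(0,1)$ there is a right inverse $s\colon rD\to RB$ of $F$ such that $s(0)=0$ and*

$$\|s(y)-s(y')\|\le\sigma_{XY}\,\frac R\rho\cdot\frac{1+r}{1-r}\,\|y-y'\|,\qquad\forall\,y,y'\in rD. \tag{8}$$

*Proof.* Let $L$ be the constant in (8), and set $C=\operatorname{Graph}F\cap(RB\times Y)$. This is a closed convex set containing the origin, and $D$ is its projection to $Y$. The Minkowski functional $\gamma$ of $D$ is sublinear, with $0\le\gamma\le\|\cdot\|/\rho$.

We apply Proposition 2 with $V=rD$, $K(0)=\{0\}$ and $K(y)=F^{-1}(y)\cap RB$ for $y\neq0$. So fix distinct $y_0=0,y_1,\dots,y_n\in rD$ and weights $w_{jk}=w_{kj}>0$ for $j\ne k$. Set

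$$E=\sum_{0\le j<k\le n}w_{jk}\|y_j-y_k\|^2,\qquad E_j=\sum_{k=0}^nw_{jk}\|y_j-y_k\|^2,\qquad h=\frac{\sigma(Y)}{(1-r)\rho}.$$

Then $E_j>0$ and $\sum_jE_j=2E$.

*Step 1. The graph and the auxiliary parameters.* Take $I=\{1,\dots,n\}$ and $\partial=\{0,1',\dots,n'\}$. The new vertex $j'$ is joined only to $j$, and we set

$$w_{jj'}=h^2E_j,\qquad y_{j'}=y_j .$$

Let $b_j$, $v_j$ and $M$ correspond to the flow $\theta_{jk}=y_k-y_j$ in $Y$. This flow vanishes on the new edges, so $|\theta|^2=E$. To an excursion $\omega$ we attach the point

$$U(\omega)=y_{\omega_0}+\tfrac12M(\omega)=\tfrac12\Big(y_{\omega_0}+y_{\omega_\tau}-\sum_{0<l<\tau}b_{\omega_l}\Big). \tag{9}$$

Suppose that $\omega=\alpha^-\beta$, where $\alpha$ and $\beta$ issue from $j$. The common initial point is counted twice in $M(\alpha)+M(\beta)$, so

$$M(\alpha)+M(\beta)=y_{\omega_0}+y_{\omega_\tau}-2y_j-\sum_{0<l<\tau}b_{\omega_l}-b_j .$$

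Comparing this with (9), we get

$$U(\alpha^-\beta)=y_j+\tfrac12\big(b_j+M(\alpha)+M(\beta)\big). \tag{10}$$

Thus the same point $U(\omega)$ is a centred perturbation of $y_j$, up to $O(\varepsilon)$, when seen from any vertex $j$ that $\omega$ visits.

The new edges control the size of this perturbation. By (7), $v_k=h^{-2}P_{kk'}(1+O(\varepsilon))$ for $k\in I$. The quantity $\mathbb E_j\sum_{l<\tau}P_{\alpha_l\alpha_l'}$ is the probability that the path ends at a new vertex, so it is at most 1. Proposition 3(a) now gives

$$\mathbb E_j\|M\|\le\sigma(Y)/h+O(\varepsilon)=(1-r)\rho+O(\varepsilon). \tag{11}$$

*Step 2. The solutions.* Set $m(\omega)=\gamma(U(\omega))+\varepsilon$. Then $U(\omega)/m(\omega)\in D$. For each $\omega$ choose any $\xi(\omega)$ with

$$\big(\xi(\omega),\,U(\omega)/m(\omega)\big)\in C .$$

Put $x_0^\varepsilon=0$, and for $j\in I$ put

$$x_j^\varepsilon=\int\lambda_j\,m\,\xi\,d\mu,\qquad y_j^\varepsilon=\int\lambda_j\,U\,d\mu,\qquad m_j^\varepsilon=\int\lambda_j\,m\,d\mu .$$

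The pair $(x_j^\varepsilon,y_j^\varepsilon)/m_j^\varepsilon$ is a convergent convex combination of points of $C$, so it lies in $C$. As $0\in C$, the same is true of $(x_j^\varepsilon,y_j^\varepsilon)/\max\{1,m_j^\varepsilon\}$. By (6), (10), (11) and the equality $\mathbb E_jM=0$,

$$y_j^\varepsilon=y_j+\tfrac12b_j=y_j+O(\varepsilon),\qquad m_j^\varepsilon\le\gamma(y_j)+\rho^{-1}\mathbb E_j\|M\|+O(\varepsilon)\le1+O(\varepsilon).$$

In particular the $x_j^\varepsilon$ stay bounded. Since $X$ is reflexive, along some sequence $\varepsilon\to0$ each of them converges weakly to a point $x_j$. The set $C$ is weakly closed, so $(x_j,y_j)\in C$. Also $x_0=0$. Thus $x_j\in K(y_j)$ for all $j$.

*Step 3. Proof of (4).* We first estimate $\|m\|_\mu$. By (9),

$$m(\omega)\le\gamma(y_{\omega_0})+\frac{\|M(\omega)\|}{2\rho}+\varepsilon .$$

The first term vanishes if $\omega_0=0$ and is at most $r$ otherwise. By (5), $\mu\{\omega_0\ne0\}=\varepsilon h^2\sum_{j\in I}E_j\le2\varepsilon h^2E$. Together with Proposition 3(b) this yields

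$$\|m\|_\mu\le\sqrt{2\varepsilon E}\Big(rh+\frac{\sigma(Y)}{2\rho}\Big)+O(\varepsilon)=\sqrt{2\varepsilon E}\,\frac{\sigma(Y)}{2\rho}\cdot\frac{1+r}{1-r}+O(\varepsilon). \tag{12}$$

Let $E'=\sum_{0\le j<k\le n}w_{jk}\|x_j-x_k\|^2$. Choose a flow $\theta^*$ in $X^*$ that vanishes on pairs containing a new vertex and satisfies

$$\langle\theta^*_{jk},x_j-x_k\rangle=\|x_j-x_k\|^2=\|\theta_{jk}^*\|^2,\qquad0\le j,k\le n.$$

It does not depend on $\varepsilon$, and $|\theta^*|^2=E'$. Let $b_j^*=\varepsilon\sum_kw_{jk}\theta^*_{jk}$ for $j\in I$. We sum by parts, using $x_0^\varepsilon=0$, and then apply (12) and Proposition 3(b) for $\theta^*$:

$$\begin{aligned}\sum_{0\le j<k\le n}w_{jk}\langle\theta^*_{jk},x_j^\varepsilon-x_k^\varepsilon\rangle&=\frac1\varepsilon\sum_{j\in I}\langle b_j^*,x_j^\varepsilon\rangle=\frac1\varepsilon\int\Big\langle\sum_{j\in I}\lambda_jb_j^*,\ m\,\xi\Big\rangle d\mu\\&\le\frac R\varepsilon\,\Big\|\sum_{j\in I}\lambda_jb_j^*\Big\|_\mu\|m\|_\mu\le L\sqrt{E'E}+O(\sqrt\varepsilon).\end{aligned}$$

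The left side tends to $E'$ along our sequence. Hence $E'\le L^2E$, which is (4). □

**Remark 5.** The growth of the constant as $r\to1$ cannot be avoided, even for $X=\mathbb R$ and Euclidean $Y=\mathbb R^2$. Let $a=2(1-r)/r$ and

$$F(x)=\{(y_1,y_2):\ |y_1-ax|+y_2\le1\},\qquad R=1,\quad\rho=1/\sqrt2 .$$

The points $(\pm ra,r)$ lie in $rD$, and the distance between them is $4(1-r)$. The values of any right inverse at these points are within $r/2$ of $\pm r$. So its Lipschitz constant is at least $r/(4(1-r))$.

Letting $r\to0$ instead, we obtain local and homogeneous versions of the theorem.

**Theorem 6.** *Let $X$ be 2-convex and $Y$ 2-smooth. Let $F\colon X\rightrightarrows Y$ be a convex multifunction with $\bar y\in F(\bar x)\cap\operatorname{int}F(X)$. Then $F$ has a right inverse $s$ near $\bar y$ such that $s(\bar y)=\bar x$ and*

$$\operatorname{lip}F^{-1}(\bar y|\bar x)\le\operatorname{lip}s(\bar y)\le\sigma_{XY}\operatorname{lip}F^{-1}(\bar y|\bar x)<\infty .$$

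*Proof.* Let $\bar x=0$, $\bar y=0$ and $\kappa=\operatorname{lip}F^{-1}(0|0)$, which is finite by the Robinson–Ursescu theorem. For every $n$ there is a $\rho_n>0$ with $\rho_nB\subset F((\kappa+1/n)\rho_nB)$. Theorem 4 with $r=1/(n+1)$ gives right inverses $s_n$ on balls around zero, with $s_n(0)=0$, that are $L_n$-Lipschitz, where $L_n\to\sigma_{XY}\kappa$.

Choose $\delta_n>0$ so that $s_n$ and $s_{n+1}$ are defined on $\delta_nB$ and $\delta_{n+1}\le e^{-n}\delta_n$. Put $s(0)=0$, and for $\delta_{n+1}\le\|y\|\le\delta_n$ put

$$s(y)=\chi_n(y)s_n(y)+(1-\chi_n(y))s_{n+1}(y),\qquad\chi_n(y)=\frac{\log(\|y\|/\delta_{n+1})}{\log(\delta_n/\delta_{n+1})}.$$

This is a continuous right inverse of $F$. The pointwise Lipschitz constant of $\chi_n$ at $y$ is at most $1/(n\|y\|)$, and $\|s_n(y)-s_{n+1}(y)\|\le(L_n+L_{n+1})\|y\|$. So the pointwise Lipschitz constant of $s$ on the $n$-th annulus is at most

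$$\max\{L_n,L_{n+1}\}+(L_n+L_{n+1})/n ,$$

which tends to $\sigma_{XY}\kappa$. The mean value inequality along segments gives $\operatorname{lip}s(0)\le\sigma_{XY}\kappa$. The lower estimate is Proposition 1. □

**Corollary 7.** *Let $X$ be 2-convex and $Y$ 2-smooth. Suppose that the graph of $F$ is a closed convex cone and $F(X)=Y$. Then $F$ has a right inverse on $Y$ that vanishes at zero and has Lipschitz constant at most $\sigma_{XY}\kappa$, where $\kappa=\sup_{\|y\|\le1}d(0,F^{-1}(y))<\infty$.*

*Proof.* Finiteness of $\kappa$ follows from the Robinson–Ursescu theorem. For $n\ge2$ apply Theorem 4 with $\rho=n^2$, $R=(\kappa+1/n)n^2$ and $r=1/n$. We get right inverses defined on $nB$. Their pointwise weak limit along a free ultrafilter has the required properties. □

The next application needs $r$ close to 1, because a constraint of almost optimality is almost infeasible. The domain of the solution does not shrink as the accuracy improves.

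**Corollary 8.** *Let $X$ be 2-convex and $Y$ 2-smooth, and let $f\colon X\times Y\to(-\infty,\infty]$ be convex and lower semicontinuous. Assume that the value function $v(y)=\min_{\|x\|\le R}f(x,y)$ satisfies $0\le v\le1$ on $B$. Then for every $\varepsilon\in(0,1]$ there is a mapping $s\colon\frac12B\to RB$, with Lipschitz constant at most $32\,\sigma_{XY}R/\varepsilon$, such that*

$$f(s(y),y)\le v(y)+\varepsilon,\qquad\forall\,y\in\tfrac12B.$$

*Proof.* The minimum is attained by reflexivity. The function $v$ is convex, hence 2-Lipschitz on $\frac12B$. Let $x_0$ be a minimizer for $y=0$, and define $F\colon X\rightrightarrows\mathbb R\oplus_2Y$ by

$$F(x)=\{(a,y):\ \|x_0+x\|\le R,\ \ f(x_0+x,y)\le2+a\}.$$

Then $0\in F(0)$, and $D=F(2RB)=\{(a,y):v(y)\le2+a\}$ contains the unit ball.

Set $\eta=\varepsilon/3$ and $r=1/(1+\eta)$. For $\|y\|\le\frac12$ we have

$$v((1+\eta)y)\le(1-\eta)v(y)+\eta v(2y)\le v(y)+\eta\le2+(1+\eta)(v(y)+\varepsilon-2).$$

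So $y\mapsto(v(y)+\varepsilon-2,\,y)$ maps $\frac12B$ into $rD$, and this mapping is $\sqrt5$-Lipschitz. Compose it with the right inverse from Theorem 4 and add $x_0$. It remains to note that $(1+r)/(1-r)=1+6/\varepsilon\le7/\varepsilon$ and $14\sqrt5<32$. □

## 4. Systems with infinitely many inequalities.

We return to (1), and give $\ell_\infty(T)\times Y$ the norm $(\|p\|^2+\|y\|^2)^{1/2}$. Let $\kappa$ be the Lipschitz modulus of $\mathcal S$ at $((\mathbf 0,\bar y),\bar x)$. By a *solution through $\bar x$* we mean a mapping $s$ with $s(p,y)\in\mathcal S(p,y)$ and $s(\mathbf 0,\bar y)=\bar x$.

**Theorem 9.** *Let $X$ be 2-convex, $Y$ 2-smooth and $T$ any nonempty set.*

*(a) Suppose that (1) has a solution in $\bar x+RB$ whenever $p$ is constant and $\|(p,y-\bar y)\|\le\rho$. Then for every $r\in(0,1)$ there is a solution through $\bar x$, defined on the ball of radius $r\rho$ around $(\mathbf 0,\bar y)$, with Lipschitz constant at most $\sigma_{XY}\frac R\rho\frac{1+r}{1-r}$.*

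*(b) A Lipschitz solution through $\bar x$ exists near $(\mathbf 0,\bar y)$ if and only if $\kappa<\infty$, that is, if and only if (1) is feasible for all $(p,y)$ near $(\mathbf 0,\bar y)$. In this case it can be chosen so that*

$$\kappa\le\operatorname{lip}s(\mathbf 0,\bar y)\le\sigma_{XY}\,\kappa .$$

*Proof.* Following [8], we pass to the single function $\Phi=\sup_t\varphi_t$. Define a convex multifunction $G\colon X\rightrightarrows\mathbb R\oplus_2Y$ by

$$G(x)=\{(a,y):\ \Phi(x)\le a,\ \ Ax-y\in Q\}.$$

The mapping $\pi(p,y)=(\inf_tp_t,\,y)$ is 1-Lipschitz, and $G^{-1}(\pi(p,y))\subset\mathcal S(p,y)$. So if $s_0$ is a right inverse of $G$, then $s_0\circ\pi$ solves (1) and has no larger Lipschitz constant. Part (a) now follows from Theorem 4 after a translation.

For (b), note that $G^{-1}$ is the restriction of $\mathcal S$ to constant $p$. Its modulus is therefore at most $\kappa$. If $\kappa<\infty$, Theorem 6 gives a solution satisfying the upper estimate. The remaining assertions follow from Proposition 1 and the Robinson–Ursescu theorem, applied to $\mathcal S^{-1}$. □

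If the parameter space carries the max norm used in [8], then (b) holds with $\sqrt2\,\sigma_{XY}$ in place of $\sigma_{XY}$.

Once a Lipschitz solution is available, perturbations of the data, convex or not, are handled by the contraction principle.

**Corollary 10.** *Let $X$ be 2-convex, $Y$ 2-smooth and $\kappa<\infty$. Let $W$ be a metric space, and let $\psi\colon X\times W\to\ell_\infty(T)\times Y$ satisfy $\psi(\bar x,\bar w)=(\mathbf 0,\bar y)$ and*

$$\|\psi(x,w)-\psi(x',w')\|\le\ell\|x-x'\|+\ell'd(w,w')$$

*near $(\bar x,\bar w)$, where $\sigma_{XY}\kappa\ell<1$. Then there is a mapping $x(\cdot)$, defined near $\bar w$, such that*

$$x(\bar w)=\bar x,\qquad x(w)\in\mathcal S\big(\psi(x(w),w)\big),\qquad\operatorname{lip}x(\bar w)\le\frac{\sigma_{XY}\kappa\ell'}{1-\sigma_{XY}\kappa\ell}.$$

*Proof.* Take $s$ from Theorem 9(b), and $K>\sigma_{XY}\kappa$ with $K\ell<1$. For small $\delta$ and all $w$ close enough to $\bar w$, the mapping $x\mapsto s(\psi(x,w))$ is a $K\ell$-contraction of $\bar x+\delta B$ into itself. Its fixed point $x(w)$ is $K\ell'/(1-K\ell)$-Lipschitz in $w$. By uniqueness, $x(w)$ does not depend on $K$ for $w$ near $\bar w$, so we may let $K\to\sigma_{XY}\kappa$. □

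For example, take $w=(p,y,\Lambda)$, where $\Lambda\colon X\to\ell_\infty(T)\times Y$ is a bounded linear operator, and $\psi(x,w)=(p,y)-\Lambda(x-\bar x)$. These are the perturbations considered in [8]. We obtain a solution that is jointly Lipschitz in the right-hand sides and the coefficients near any $\bar w=(\mathbf 0,\bar y,\bar\Lambda)$ with $\sigma_{XY}\kappa\|\bar\Lambda\|<1$.

As a second example, let $W$ be a Banach space, $g\colon X\times W\to Y$ a $C^1$ mapping, and $C\subset X$, $K\subset Y$ closed convex sets. Suppose that $\bar x\in C$, that $\bar g=g(\bar x,\bar w)\in K$, and that Robinson's constraint qualification holds:

$$0\in\operatorname{int}\big(\bar g+A(C-\bar x)-K\big),\qquad A=g_x'(\bar x,\bar w).$$

Consider (1) with one function $\varphi$, equal to $-1$ on $C$ and to $+\infty$ elsewhere, with $Q=K-\bar g+A\bar x$ and $\bar y=0$. Take $\psi(x,w)=(0,\ \bar g+A(x-\bar x)-g(x,w))$. Then $\kappa<\infty$, and $\ell$ can be taken arbitrarily small. Thus *for 2-convex $X$ and 2-smooth $Y$, the system $g(x,w)\in K$, $x\in C$ has a Lipschitz implicit function near $\bar w$ passing through $\bar x$.*

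## 5. Necessity of the assumptions.

For arbitrary Banach spaces $X$ and $Y$, let $L(X,Y)\in[0,\infty]$ be the infimum of the numbers $L$ with the following property: every convex multifunction $F\colon X\rightrightarrows Y$ with $0\in F(0)$ and $B\subset F(B)$ has an $L$-Lipschitz right inverse on $\frac12F(B)$. By Theorem 4,

$$L(X,Y)\le3\,\sigma(X^*)\,\sigma(Y). \tag{13}$$

Lower bounds come from a single convex inequality, by averaging over the discrete cube in the manner of Enflo [6].

**Proposition 11.** *Let $e_1,\dots,e_n\in Y$ and $u_1,\dots,u_n\in X^*$, and let $a_i\ge0$ with $\sum a_i=1$. Assume that*

$$\sum a_i|c_i|\le\min\Big\{\Big\|\sum c_ie_i\Big\|,\ \Big\|\sum c_iu_i\Big\|\Big\},\qquad\forall\,c\in\mathbb R^n. \tag{14}$$

*Then $16\,L(X,Y)\sum\|e_i\|\|u_i\|\ge1$.*

*Proof.* The function

$$N(x,y)=\inf_{c\in\mathbb R^n}\Big(\Big\|y-\sum c_ie_i\Big\|+\sum\big|a_ic_i-\langle u_i,x\rangle\big|\Big)$$

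is a continuous seminorm. So $F(x)=\{y:N(x,y)\le\frac14\}$ is a convex multifunction, and $\frac14B\subset F(0)$. If $L>L(X,Y)$, rescaling shows that $F$ has an $8L$-Lipschitz right inverse $s$ on $\frac12F(2B)$.

Let $\zeta\in\{-1,1\}^n$. By (14) and Helly's theorem there is an $x\in2B$ with $\langle u_i,x\rangle=a_i\zeta_i$ for all $i$. Hence the point $y_\zeta=\frac12\sum\zeta_ie_i$ belongs to $\frac12F(2B)$. By (14) and the triangle inequality,

$$\sum\big|\tfrac12a_i\zeta_i-\langle u_i,s(y_\zeta)\rangle\big|\le N(s(y_\zeta),y_\zeta)\le\tfrac14 .$$

It follows that $\sum\zeta_i\langle u_i,s(y_\zeta)\rangle\ge\frac14$.

Changing the sign of $\zeta_i$ moves $y_\zeta$ by $\pm e_i$. So the mean of $\zeta_is(y_\zeta)$ over the cube has norm at most $4L\|e_i\|$. Averaging the last inequality over $\zeta$, we get $\frac14\le4L\sum\|u_i\|\|e_i\|$. □

Recall that a space has *type 2* if $\mathbb E\|\sum\zeta_iz_i\|^2\le\mathrm{const}\cdot\sum\|z_i\|^2$ for independent uniform signs $\zeta_i$. It is a *UMD space* if martingale differences with values in it are unconditional in $L_2$.

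**Theorem 12.** *(a) For any $\alpha,\beta\ge1$ there are finite dimensional $X$ and $Y$ with $\sigma(X^*)\le\sqrt2\,\alpha$, $\sigma(Y)\le\sqrt2\,\beta$ and $L(X,Y)\ge\alpha\beta/32$. Thus (13) is optimal up to an absolute factor.*

*(b) For infinite dimensional Lebesgue spaces and $1\le p,q\le\infty$, we have $L(L_p,L_q)<\infty$ if and only if $1<p\le2\le q<\infty$.*

*(c) Let $X$ and $Y$ be nonzero. If $L(\ell_2(X),\ell_2(Y))<\infty$, then $X^*$ and $Y$ have type 2. If each of $X$, $Y$ is a Banach lattice or a UMD space, then $L(\ell_2(X),\ell_2(Y))<\infty$ if and only if $X$ has an equivalent 2-convex norm and $Y$ has an equivalent 2-smooth norm.*

*Proof.* (a) Take $n>\max\{\alpha^2,\beta^2\}$ and $q\in(1,2]$ with $n^{1/q-1/2}=\beta$. Write $|c|_q=(n^{-1}\sum|c_i|^q)^{1/q}$, so that $|c|_1\le|c|_q\le|c|_2\le\beta|c|_q$. Let $Y$ be $\mathbb R^n$ with the norm given by

$$\|c\|^2=2\min_d\big(|c-d|_q^2+|d|_2^2\big).$$

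Then $|c|_q\le\|c\|\le\sqrt2\,|c|_q$. If $d$ is optimal for $c$, we may use $d\pm h$ for $c\pm h$, which gives

$$\|c+h\|^2+\|c-h\|^2\le2\|c\|^2+4|h|_2^2\le2\|c\|^2+4\beta^2\|h\|^2 .$$

So $\sigma(Y)\le\sqrt2\,\beta$. The coordinate vectors $e_i$ have norm at most $\sqrt2/(\beta\sqrt n)$. Define $X^*$ and $u_i$ in the same way, with $\alpha$ in place of $\beta$. Then (14) holds with $a_i=1/n$, and $\sum\|e_i\|\|u_i\|\le2/(\alpha\beta)$. Apply Proposition 11.

For (b) and (c) we need the following observation. Let $X$ and $Y$ be infinite dimensional. Let $z_1,\dots,z_n$ be vectors in one of the spaces $X^*$, $Y$, such that $\|\sum c_iz_i\|$ depends only on the numbers $|c_i|$. We claim that

$$\Big\|\sum z_i\Big\|\le32\,L(X,Y)\Big(\sum\|z_i\|^2\Big)^{1/2}. \tag{15}$$

We may assume that $\|\sum z_i\|=1$. Let $a_i$ be the value at $z_i$ of a norming functional of $\sum z_i$. Then $\sum a_i=1$ and $\sum|a_i||c_i|\le\|\sum c_iz_i\|$, which forces $a_i\ge0$. By Dvoretzky's theorem, the other of the two spaces contains vectors $h_i$ with $\|h_i\|\le2$ and $(\sum c_i^2)^{1/2}\le\|\sum c_ih_i\|$. The families $(z_i)$ and $(\sqrt{a_i}\,h_i)$ satisfy (14). Now (15) follows from Proposition 11 and the Cauchy–Schwarz inequality.

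(b) Sufficiency follows from (13). Outside the stated range, one of the spaces $L_p^*$, $L_q$ contains isometric copies of $\ell_b^n$ for some fixed $b\in[1,2)$ and all $n$. (Recall that $L_\infty$ contains every $\ell_1^n$.) Then (15) gives $32\,L(L_p,L_q)\ge n^{1/b-1/2}$ for all $n$.

(c) Let $Z$ be $X^*$ or $Y$. The space $\ell_2(Z)$ contains $L_2(\{-1,1\}^n;Z)$ isometrically. For $z_i\in Z$, inequality (15) applied to the functions $\zeta\mapsto\zeta_iz_i$ is the type 2 inequality in $Z$.

Both the lattice property and the UMD property pass to the dual. A Banach lattice of type 2 has an equivalent 2-smooth norm ([11], Section 1.f). In a UMD space of type 2, inserting random signs gives $\mathbb E\|\sum d_l\|^2\le\mathrm{const}\cdot\sum\mathbb E\|d_l\|^2$ for all martingale differences $d_l$. Such a space has an equivalent 2-smooth norm by Pisier's theorem [16]. In either case $X^*$ is reflexive, so its new norm is a dual norm.

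Conversely, equivalent 2-convex and 2-smooth norms on $X$ and $Y$ induce such norms on $\ell_2(X)$ and $\ell_2(Y)$. Apply Theorem 4, in the new norms, to the restriction of $F$ to the original unit ball. □

**Remark 13.** The same averaging shows the limits of the reduction to constant perturbations. Let $X=\ell_2^n$, $Y=\{0\}$, $T=\{-1,1\}^n$ and

$$\varphi_t(x)=\langle t,x\rangle/\sqrt n-\tfrac14,\qquad\bar x=0,\quad R=1,\quad\rho=\tfrac14 .$$

Let $D$ be the set of all $p$ for which (1) has a solution in $B$. For $\zeta\in T$ the parameter $p^\zeta_t=\langle t,\zeta\rangle/n$ belongs to $D$, since $\zeta/\sqrt n$ is a solution. The inequality with $t=-\zeta$ shows that every solution $x$ for $\frac12p^\zeta$ satisfies $\langle\zeta,x\rangle\ge\sqrt n/4$. Changing one sign moves $\frac12p^\zeta$ by $1/n$. So every solution mapping on $\frac12D$ has Lipschitz constant at least $\sqrt n/2$. The ball in Theorem 9(a) therefore cannot be replaced by $rD$.

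We do not know whether the second assertion of Theorem 12(c) holds for all Banach spaces, or exactly which pairs of spaces admit local Lipschitz right inverses for all regular convex multifunctions.
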